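\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\E}{\mathsf E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\Large\bf Maximum Principle for regular variational problems\\ with an arbitrary bounded operator on $L^2$\\ in the constraints}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small \textbf{Abstract}: We study variational problems whose constraints contain an arbitrary bounded linear operator $A$ from $L^2$ to a Hilbert space. To $A$ we attach a cone $\Lambda(t)$, determined by a linear estimate. Suppose that the constraint is regular at the optimal solution, that is, a small residual can be removed continuously and at proportional cost. We prove, under smoothness and growth assumptions, that the usual Lagrange function then attains its maximum over all values that change the input of $A$ by a vector of $\Lambda(t)$. No larger cone has this property. If $A$ has closed range, $\Lambda(t)$ consists exactly of the directions in which the Legendre condition is necessary for linear-quadratic problems. We also determine which operators can be combined with others without loss of the maximum condition. The proofs rest on a construction of sliding regimes that uses no kernel, symbol or time invariance. It also gives a necessary and sufficient form of the approximate Lyapunov convexity theorem for absolutely continuous measures with values in a Hilbert space.}

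\section*{1. Introduction}

The maximum principle \cite{P} was established for ordinary differential equations. Versions for integral equations \cite{W,RS,LY}, mixed constraints \cite{D} and delays \cite{BV} followed, each with a proof adapted to its class. The Lagrange principle of Ioffe and Tikhomirov \cite{IT} explains why the answers look alike. The Lagrange function is stationary in the variables in which the problem is smooth, and maximal in those in which fast switching makes the problem convex.

Tsirlin \cite{T} proposed a rule for applying this principle to any combination of standard constraints. Each constraint contributes a term to the Lagrange function $R$. A variable belongs to the \emph{first group}, over which $R$ is maximized, if it enters every constraint only under an ordinary integral. This rule reads the answer from the way the constraint is written. It does not cover a singular integral, the final state of a vibrating system, or a system known only as a bounded input--output map. This leaves a basic question open: given an arbitrary operator in the constraints, over which values must $R$ be maximal?

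We answer it for regular problems and bounded operators from $L^2$ to a Hilbert space. In the simplest case the state equation is $x=A_0\,g(\cdot,x,u)$ with scalar $g$. Then \emph{$u$ belongs to the first group in all regular problems if and only if there is no set $G$ of positive measure and no $c>0$ such that}
\[
\|A_0\varphi\|\ge c\|\varphi\|\quad\text{for all $\varphi\in L^2$ vanishing outside $G$.}
\]
Thus the only obstruction is that inputs supported on some set can be stably recovered from the output. In general the two groups of variables are replaced by a cone of permitted switchings (Theorem 2), and this cone cannot be enlarged (Theorem 3). Theorem 4 determines when constraints may be examined one at a time.

For differential constraints with constant coefficients, such a cone is the wave cone of Murat and Tartar \cite{Ta}, which is computed from the symbol. Operators with scalar input that permit fast switching on every set are the \emph{narrow} operators of Plichko and Popov \cite{PP,PR}. Rosenthal \cite{Ro} proved that an operator on $L^1$ is narrow if and only if it is bounded below on no subspace $L^1(G)$. The corresponding question on $L^p$ is studied in \cite{MPRS}, where narrowness is derived under an additional condition on the tails of the test functions. Theorem 1 gives Rosenthal's criterion on $L^2$ with no such condition; we have not found this case in the literature. Sufficient conditions for the approximate Lyapunov theorem in infinite dimensions are given in \cite{U,KS}.

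Our method has two steps. A separation argument, of the kind used for changes of density \cite{M}, produces Gaussian variations that have a prescribed covariance at each instant and are almost annihilated by the operator. Iterating these variations then produces switchings of finite size. The second step follows the idea of Burkholder's method \cite{B} and of its transfer to Fourier multipliers \cite{GMS}; a related iteration appears in \cite{MPRS}. The first step is what removes the need for any structure in the operator.

\section*{2. Cones of an operator and relaxation}

All spaces are real, and all sets and functions of $t\in[0,T]$ are Lebesgue measurable. We write $|G|$ for the measure of $G$, $\chi_G$ for its indicator, and $L^2(G)$ for the square integrable functions vanishing outside $G$. Throughout, $H$ is a separable Hilbert space and
\[
A:L^2([0,T];\R^n)\to H
\]
is a bounded linear operator. The lemmas and theorems are proved in the Appendix.

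\subsection*{2.1. The Legendre cone and the switching cone}

A bounded function $W(t)$ with values in the symmetric matrices is \emph{dominated on $G$} if, for some $C$,
\begin{equation}\label{dom}
\int_0^T g^\top Wg\,dt\le C\|Ag\|^2\qquad\text{for all }g\in L^2(G).
\end{equation}
For each constant symmetric matrix $P$ with rational entries, let $\Omega_P$ be a countable union, of the largest possible measure, of sets on which $P$ is dominated. It contains every other such set up to a null set.

\medskip\noindent
Definition 1: \emph{The Legendre cone and the switching cone of $A$ are}
\begin{align*}
\K(t)&=\{K\succeq0:\ \tr PK\le0\text{ for every rational $P$ with }t\in\Omega_P\},\\
\Lambda(t)&=\{b\in\R^n:\ bb^\top\in\K(t)\}.
\end{align*}
Here $K\succeq0$ means that $K$ is symmetric and nonnegative definite. Both cones are closed and have measurable graphs, and $\K(t)$ is convex.

\medskip\noindent
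Lemma 1: (a) \emph{If $W$ is dominated on $G$, then for almost all $t\in G$ we have $\tr W(t)K\le0$ for all $K\in\K(t)$.}

(b) \emph{A bounded function $b$ satisfies $b(t)\in\Lambda(t)$ almost everywhere if and only if there are no $G$ of positive measure and $c>0$ such that}
\begin{equation}\label{test}
\|A(\varphi b)\|\ge c\|\varphi\|\qquad\text{for all scalar }\varphi\in L^2(G).
\end{equation}

(c) \emph{Let $S$ be a compact operator from $L^2([0,T];\R^n\times\R^l)$, $l\ge0$, to a Hilbert space. The Legendre cone of $(w,r)\mapsto(Aw,S(w,r))$ is almost everywhere}
\begin{equation}\label{ext}
\widetilde\K(t)=\{K\succeq0:\ K_{11}\in\K(t)\},
\end{equation}
\emph{where $K_{11}$ is the upper $n\times n$ block. In particular, adding a compact operator to $A$ does not change its cones.}

\medskip\noindent
Lemma 2: \emph{Let $K$ be integrable on $G$, with $K(t)\in\K(t)$. For every $\eps>0$ there are finitely many $g_i\in L^2(G)$ such that}
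\[
\int_G\Bigl|\sum_i g_ig_i^\top-K\Bigr|\,dt+\sum_i\|Ag_i\|^2<\eps .
\]

\subsection*{2.2. Sliding regimes}

Let $\K$ be a closed convex cone of nonnegative definite matrices, and let $\xi$ be a standard Gaussian vector.

\medskip\noindent
Definition 2: \emph{For a nonempty compact set $Z\subset\R^n$ put}
\[
d_0(z)=\dist^2(z,Z),\qquad d_{k+1}(z)=\inf_{K\in\K}\E\,d_k(z+K^{1/2}\xi).
\]
\emph{These functions decrease to a limit $d_\infty$. The $\K$-hull of $Z$ is $Z^{\K}=\{z:d_\infty(z)=0\}$.}

\medskip\noindent
Lemma 3: \emph{The functions $\sqrt{d_k}$, $k\le\infty$, are $1$-Lipschitz, and $Z\subset Z^\K\subset\conv Z$. For $K\in\K$,}
\begin{equation}\label{sub}
d_\infty(z)\le\E\,d_\infty(z+K^{1/2}\xi),
\end{equation}
\emph{and $\tr(KD^2d_\infty)\ge0$ in the sense of distributions. If $z,z+b\in Z^\K$ and $bb^\top\in\K$, then $Z^\K$ contains the segment $[z,z+b]$.}

\medskip\noindent
\textbf{Theorem 1 (sliding regimes for an arbitrary operator).}

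1. \emph{Let $Z(t)$ be a measurable family of nonempty compact sets, bounded by a function in $L^2$, and let $z(t)\in Z(t)^{\K(t)}$ almost everywhere. For every $G$ and $\eps>0$ there is a selection $z'(t)\in Z(t)$ with}
\begin{equation}\label{slide}
\|A(\chi_G(z'-z))\|<\eps .
\end{equation}

2. \emph{No larger hull can be obtained from the Legendre cone alone. For every $\K$ there is an operator with $\K(t)=\K$ almost everywhere such that, for constant $Z$ and $z$ and for $G=[0,T]$, inequality \eqref{slide} can be met for all $\eps$ only if $z\in Z^\K$.}

\medskip
In particular, if $\Lambda(t)=\R^n$ almost everywhere, the hull is $\conv Z(t)$ and the usual averaging is justified.

The measure $E\mapsto\chi_E\in L^2$ is the standard example in which even the closure of the range is not convex. In a Hilbert space it is the only obstruction.

\medskip\noindent
\textbf{Corollary 1.} \emph{Let $\nu$ be a countably additive $H$-valued measure on $[0,T]$ that vanishes on null sets. Exactly one of the following holds.}

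(i) \emph{For every $G$, the closure of $\{\nu(E):E\subset G\}$ is convex.}

(ii) \emph{For some set $G$ and some finite nonzero measure $\mu$ on $G$, the map $\varphi\mapsto\int\varphi\,d\nu$ is an isomorphic embedding of $L^2(G,\mu)$ into $H$.}

\medskip\noindent
Proof. By Grothendieck's inequality there is a finite measure $\mu$ with $\|\int\varphi\,d\nu\|^2\le\int\varphi^2d\mu$ for all simple $\varphi$ (see \cite{Rb}). We may discard the singular part of $\mu$ and add Lebesgue measure to it. The change of time $s=\mu[0,t]$ turns $\mu$ into Lebesgue measure, so the results above apply to $A\varphi=\int\varphi\,d\nu$.

If (ii) fails, then $\Lambda=\R$ by Lemma 1(b), and Theorem 1 with $Z=\{0,1\}$ gives (i). If (ii) holds, then $|\chi_E-\frac12|=\frac12$ on $G$, so $\frac12\nu(G)$ is not in the closure of the range and (i) fails. $\square$

\section*{3. Canonical form of the problem and optimality conditions}

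\subsection*{3.1. The problem in the canonical form}

The unknown is $y=(x,u)$, where $x(t)\in\R^d$ and $u(t)$ lies in a compact metric space $V$. The problem is
\begin{gather}
J_0(y)=\int_0^Tf_0(t,y(t))\,dt\to\max,\label{p0}\\
\Gamma(y)=A\,f(\cdot,y(\cdot))+\int_0^T\Phi(t,y(t))\,dt=0,\label{p1}\\
J_j(y)=\int_0^Tf_j(t,y(t))\,dt=0,\qquad j=1,\dots,m.\label{p2}
\end{gather}
Here $f$ has values in $\R^n$ and $\Phi$ has values in $H$. A \emph{process} is a function $y$ along which $f$ is square integrable and $\Phi,f_j$ are integrable. The constraints of \cite{T}, with the constant parameters fixed, correspond to $H=L^2$ and $A=\Id$. Then $f$ is the coefficient of the delta function, and $\Phi$ is the ordinary kernel, viewed as a function of the constraint index $\tau$.

Let $y^*=(x^*,u^*)$ be an optimal process. Put
\[
F=(f,\Phi,f_0,\dots,f_m),\qquad J=(J_0,\dots,J_m),\qquad \Delta F(t,y)=F(t,y)-F(t,y^*(t)),
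\]
and use $\Delta$ in the same way for other functions. The \emph{$\rho$-tube} is given by $|x-x^*(t)|\le\rho$, $u\in V$. The distance between processes is $\|x-x'\|+|\{u\ne u'\}|$. We make two assumptions.

\medskip
(S) $F$ is measurable in $t$, continuous in $(x,u)$ and continuously differentiable in $x$. In every $\rho$-tube, $|\Delta F|+|F_x|\le\kappa_\rho(t)$ for some $\kappa_\rho\in L^2$.

(R) To every process $y$ sufficiently close to $y^*$, with $x-x^*$ bounded, one can assign a process $\pi y$ with $\Gamma(\pi y)=0$, so that $J(\pi y)$ is continuous in $y$ and, for a fixed $C$,
\[
|J(\pi y)-J(y)|\le C\|\Gamma(y)\| .
\]

We then call the problem \emph{regular} at $y^*$. The map $\pi$ does not have to restore the scalar constraints \eqref{p2}.

For example, let (S) hold, let $x^*\in L^2$ and let $|\partial f_j/\partial x|\le C(1+|x|)$. Suppose that \eqref{p1} is $x=A_0g(\cdot,x,u)$, where $g$ is Lipschitz in $x$ and the right side is a contraction in $x$, uniformly in $u$, for an equivalent norm on $L^2$. Then (R) holds: $\pi$ keeps $u$ and solves for $x$. This includes Lipschitz differential equations, and every bounded $A_0$ when $g$ does not depend on $x$. Condition (R) also holds for a linear constraint $Ax=\mathrm{const}$ with closed range, where $\pi$ is the orthogonal projection.

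Some such condition is needed for multipliers to exist. If one maximizes $\int_0^{T/2}x\,dt$ subject to $\int_0^\tau x\,dt=0$ for all $\tau$, with $H=L^2$, stationarity forces all multipliers to vanish.

To treat delays we also allow simultaneous changes at several instants. A \emph{system of instants} $\theta$ consists of $C^1$-diffeomorphisms $\theta_1,\dots,\theta_k$ of a compact interval $I$ onto nonoverlapping subintervals of $[0,T]$. For $w=(w_1,\dots,w_k)$ defined on $I$, let $\iota w$ equal $w_i(t)$ at the point $\theta_i(t)$ and zero elsewhere. Denote the switching cone of $A\iota$ by $\Lambda^\theta(t)\subset\R^{nk}$.

\subsection*{3.2. Optimality conditions}

\textbf{Theorem 2 (maximum principle).} \emph{Let the problem \eqref{p0}--\eqref{p2} be regular at the optimal process $y^*$. There are numbers $\lambda_0\ge0,\lambda_1,\dots,\lambda_m$, not all zero, and $\lambda\in H$ such that the function}
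\begin{equation}\label{R}
R(t,y)=\sum_{j=0}^m\lambda_jf_j(t,y)+(A^*\lambda)(t)\cdot f(t,y)+\langle\lambda,\Phi(t,y)\rangle
\end{equation}
\emph{has the following properties.}

1. \emph{$R_x(t,y^*(t))=0$ for almost all $t$.}

2. \emph{For almost all $t$,}
\begin{equation}\label{max}
R(t,y^*(t))=\max\{R(t,y):\ y\in\R^d\times V,\ \Delta f(t,y)\in\Lambda(t)\}.
\end{equation}

3. \emph{For every system of instants and almost all $t\in I$,}
\[
\sum_{i=1}^k|\theta_i'(t)|\,\Delta R(\theta_i(t),y_i)\le0
\quad\text{whenever}\quad
\bigl(\Delta f(\theta_i(t),y_i)\bigr)_{i=1}^k\in\Lambda^\theta(t).
\]

4. \emph{Suppose that $\Phi$ does not depend on $y$. Let $Z_\rho(t)$ be the set of values of $(\Delta f,\Delta f_0,\dots,\Delta f_m)$ in the $\rho$-tube, and let $\widetilde\K(t)$ be the cone \eqref{ext} with $l=m+1$. For almost all $t$ and all $\rho$,}
\[
(A^*\lambda)(t)\cdot w+\sum_j\lambda_jr_j\le0
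\quad\text{whenever}\quad (w,r)\in Z_\rho(t)^{\widetilde\K(t)},\ w\in\Lambda(t).
\]

The last statement extends the maximum condition from single values to their mixtures. It can give information even when $\Lambda(t)=\{0\}$.

\medskip\noindent
\textbf{Theorem 3 (the switching cone is exact).} \emph{For a bounded function $b(t)\in\R^n$ the following are equivalent.}

(a) \emph{$b(t)\in\Lambda(t)$ almost everywhere.}

(b) \emph{For every $G$, the vector $\frac12A(\chi_Gb)$ is a limit of vectors $A(\chi_Eb)$ with $E\subset G$.}

(c) \emph{Every regular problem with the operator $A$ has multipliers, with $\lambda_0\ge0$ and $(\lambda_0,\dots,\lambda_m)\ne0$, such that for almost all $t$ the function $R$ is stationary in $x$ and $\Delta f(t,y)=b(t)$ implies $\Delta R(t,y)\le0$.}

\noindent\emph{If $A$ has closed range, they are also equivalent to the Legendre condition in the direction $b$:}

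(d) \emph{Whenever $W$ is bounded and $w=0$ maximizes $\int w^\top Ww\,dt$ subject to $Aw=0$, we have $b^\top Wb\le0$ almost everywhere.}

\section*{4. Division of the variables into groups}

\subsection*{4.1. Variables of the first group and combinations of constraints}

Consider the state equation
\begin{equation}\label{state}
x=A_0\,g(\cdot,x,u),
\end{equation}
where $A_0:L^2([0,T];\R^k)\to L^2([0,T];\R^d)$ is bounded. Call $A_0$ \emph{averaging} if its switching cone is $\R^k$ almost everywhere. By Lemma 1(b), applied to rational vectors, this means that no constant $b$ admits an estimate \eqref{test} for $A_0$.

\medskip\noindent
\textbf{Corollary 2.} \emph{The operator $A_0$ is averaging if and only if every regular problem with the equation \eqref{state} has multipliers, normalized as in Theorem 2, for which $R$ is stationary in $x$ and $u^*(t)$ maximizes $R(t,x^*(t),\cdot)$ over $V$ almost everywhere.}

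\medskip\noindent
Proof. Here $f=(x,g)$ and $A(x,w)=x-A_0w$. If $A_0$ is averaging, Lemma 1(b) shows that the switching cone of $A$ contains $\{0\}\times\R^k$. Now apply \eqref{max}.

Otherwise \eqref{test} holds for $A_0$ with some $b,G,c$. Take $V=[-1,1]$, $m=0$, $g=\chi_Gbu$ and $f_0=c^2\chi_Gu^2-|x|^2$. The zero process is optimal, and the problem is regular. Stationarity gives $\lambda=0$. Hence $R(t,0,u)=\lambda_0c^2u^2$ on $G$ with $\lambda_0>0$, and this is not maximal at $u=0$. $\square$

\medskip
The rule of \cite{T} examines each constraint separately. Since a sum of narrow operators need not be narrow \cite{PP,PR}, this cannot be correct for all operators. We now find its exact range. Call $A_0$ \emph{locally small} if, for every $\eps>0$, every set of positive measure has a subset $G$ of positive measure such that the norm of $A_0$ on $L^2(G)$ is at most $\eps$. Compact operators are locally small, and so are finite tuples of locally small operators.

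\medskip\noindent
\textbf{Theorem 4 (combination of constraints).} \emph{The operator $w\mapsto(A_0w,A_1w)$ is averaging for every averaging $A_1$ if and only if $A_0$ is locally small.}

\subsection*{4.2. Examples}

\begin{center}
Table 1. \textbf{Operators and their cones}\\[2mm]
\begin{tabular}{|c|l|c|c|}
\hline
No. & Operator & $\K(t)$ & $\Lambda(t)$\\ \hline
1 & $D(t)w(t)+Sw$, $S$ compact & $\{K\succeq0:D(t)K=0\}$ & $\ker D(t)$\\ \hline
2 & $w_2-\mathcal Hw_1$ & $\{s\,\Id:s\ge0\}$ & $\{0\}$\\ \hline
3 & oscillators, unbounded gaps & $[0,\infty)$ & $\R$\\ \hline
4 & oscillators, bounded gaps & $\{0\}$ & $\{0\}$\\ \hline
\end{tabular}
\end{center}

\textbf{Differential, integral and finite equations.} In row 1 we may drop $S$ by Lemma 1(c). Then \eqref{dom} means that $W\preceq CD^\top D$ almost everywhere on $G$, which gives the cones. For $A=\Id$, condition \eqref{max} says that $R$ is maximal over all values that leave $f$ unchanged. For regular problems this contains the rule of \cite{T}. It also contains the familiar maximum over the solutions of the finite equations.

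\medskip
\textbf{Delays.} Let $x(t)=u(t-h)$ on $[h,T]$, with $f=(x,u)$. Take $\theta_1(t)=t$ and $\theta_2(t)=t+h$ on an interval $I\subset[0,T-h]$ shorter than $h$. Equal changes of $u$ at $t$ and of $x$ at $t+h$ are annihilated by $A\iota$. Statement 3 therefore says that
\[
R(t,x^*(t),v)+R(t+h,v,u^*(t+h))
\]
is maximal at $v=u^*(t)$. This is the known form of the condition.

\medskip
\textbf{A singular integral.} Let $\mathcal H$ be the Hilbert transform, and let $Aw$ be the restriction of $w_2-\mathcal Hw_1$ to $[0,T]$. For $g=\chi_G(\cos\omega t,\sin\omega t)$ and $\omega\to\infty$ we have $Ag\to0$ and $\int gg^\top dt\to\frac12|G|\,\Id$. Hence $\Id\in\K(t)$.

On the whole line, $\|\mathcal Hw\|=\|w\|$ and $\langle\mathcal Hw,w\rangle=0$. For inputs supported in an interior interval, the part of $\mathcal Hw_1$ outside $[0,T]$ is given by a compact operator $S$. On such an interval $P-\delta\,\Id$ is therefore dominated, for the pair $(A,S)$, whenever $\tr P=0$ and $\delta>0$. Lemma 1 now gives row 2.

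Suppose that $f=x\in\R^2$, that $\Phi=0$ and that there is no $u$. Let $O\ni x^*(t)$ be a bounded smooth domain, and let $h$ be the harmonic extension of $(\Delta f_j)_j$ from $\partial O$. By Lemma 3 and mollification, $d_\infty(x-x^*(t),h(x))$ is subharmonic in $O$. For large $\rho$ it vanishes on $\partial O$, so it vanishes in $O$. Statement 4 now shows that the mean of $R(t,\cdot)$ over $\partial O$, taken with harmonic measure at $x^*(t)$, does not exceed $R(t,x^*(t))$.

\medskip
\textbf{Final state of a vibrating system.} Let $0<\omega_1<\omega_2<\dots$ have gaps bounded away from zero, and put
\[
Aw=\Bigl(\int_0^Tw(t)e^{-i\omega_kt}dt\Bigr)_{k\ge1}\in\ell^2 .
\]
This operator is bounded because $\widehat w$ belongs to the Sobolev space $H^1(\R)$. If the gaps are unbounded, let $s_j$ be the midpoints of gaps whose lengths tend to infinity. Since $\widehat{\chi_G}\in H^1(\R)$, we get $A(\chi_G\cos s_jt)\to0$. This gives row 3. Indicator functions with large spectral gaps are also constructed in \cite{KP}.

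If the gaps are bounded, every interval of some fixed length $L$ contains a point $\pm\omega_k$. Let $w$ be supported within distance $\delta$ of $t_0$, and put $\gamma(\omega)=e^{i\omega t_0}\widehat w(\omega)$. Summing over consecutive intervals of length $L$, we get
\[
\|\gamma\|^2\le4L\|Aw\|^2+2L^2\|\gamma'\|^2\le4L\|Aw\|^2+2L^2\delta^2\|\gamma\|^2 .
\]
For small $\delta$ this is \eqref{test}, which gives row 4.

Thus the frequencies $k^2$ of a beam give an averaging operator, and the frequencies $k$ of a string do not. Divide the modes of the string into those with $k\in\bigcup_j[4^j,2\cdot4^j)$ and the rest. Each group gives an averaging operator, but the two groups together do not.

\begin{flushright}{\bf APPENDIX}\end{flushright}

We use the standard theorems on measurable selections \cite{CV}.

\medskip
\textbf{Proof of Lemma 1.} (a) A rational $P$ is dominated on $\{t\in G:P\preceq W(t)\}$. So for almost all $t\in G$, we have $\tr PK\le0$ for all rational $P\preceq W(t)$ and all $K\in\K(t)$. Let $P$ tend to $W(t)$.

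(b) Suppose that \eqref{test} holds. Then $|b|\ge c/\|A\|$ almost everywhere on $G$. For any $g\in L^2$ put $\varphi=\chi_G\,b\cdot g/|b|^2$. We have
\[
c^2\|\varphi\|^2\le2\|Ag\|^2+2\|A\|^2\|g-\varphi b\|^2 .
\]
Hence the bounded quadratic form
\begin{equation}\label{W}
g^\top Wg=c^2\varphi^2-2\|A\|^2|g-\varphi b|^2
\end{equation}
is dominated on $[0,T]$. On $G$ we have $b^\top Wb=c^2$, so $b\notin\Lambda$ almost everywhere there by (a).

Conversely, let $b\notin\Lambda$ on a set of positive measure. By countability there are a rational $P$, a number $\delta>0$ and a set $G$ of positive measure on which $P$ is dominated and $b^\top Pb\ge\delta$. Taking $g=\varphi b$ in \eqref{dom} gives \eqref{test}.

(c) If $P$ is dominated for $A$, then $P\oplus0$ is dominated for the new operator. This gives one inclusion.

For the other, let $P$ be dominated on $G$ for the new operator, and let $\delta>0$. By compactness, the norm of $S$ on $L^2(Q)$ tends to zero with $|Q|$. So for every sufficiently short interval $Q$,
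\[
\int g^\top(P-\delta\,\Id)g\,dt\le C\|Aw\|^2,\qquad g=(w,r)\in L^2(G\cap Q).
\]
Assume $|G\cap Q|>0$. Taking $w=0$ shows that $P-2\delta\,\Id$ is negative definite in $r$. Its maximum over $r$ is a quadratic form $P'$ in $w$, attained at an $r$ that is linear in $w$. Thus $P'$ is dominated for $A$ on $G\cap Q$, and $P-2\delta\,\Id\preceq P'\oplus0$. By (a), for almost all $t\in G\cap Q$ and all $K\in\widetilde\K(t)$,
\[
\tr(P-2\delta\,\Id)K\le\tr P'K_{11}\le0 .
\]
Cover $G$ by such intervals and let $\delta\to0$ along a sequence. The last assertion follows because the pairs $(A,S)$ and $(A+S,S)$ define equivalent seminorms. $\square$

\medskip
\textbf{Proof of Lemma 2.} Consider the convex cone of pairs
\[
\Bigl(\sum_ig_ig_i^\top,\ s\Bigr),\qquad g_i\in L^2(G),\quad s\ge\sum_i\|Ag_i\|^2,
\]
in the product of $\R$ and the space of integrable symmetric matrix functions on $G$. Suppose that $(K,0)$ is not in its closure. The separation theorem gives a bounded $W$ and a number $C$ such that $\int_G\tr WM\,dt-Cs$ is nonpositive for $(M,s)$ in the cone and positive at $(K,0)$. The first property says that $W$ is dominated on $G$. The second says that $\int_G\tr WK\,dt>0$. This contradicts Lemma 1(a). $\square$

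\medskip
\textbf{Proof of Lemma 3.} Minkowski's inequality shows that the recursion preserves the Lipschitz bound. Jensen's inequality gives $d_k\ge\dist^2(\cdot,\conv Z)$. Inequality \eqref{sub} follows by dominated convergence.

A mollification $\tilde d$ of $d_\infty$ also satisfies \eqref{sub}, and its derivatives grow at most quadratically. Replacing $K$ by $sK$ and letting $s\to0$ gives $\tr(KD^2\tilde d)\ge0$. For $K=bb^\top$ this means that $\tilde d$, and hence $d_\infty$, is convex in the direction $b$. A nonnegative convex function that vanishes at the ends of a segment vanishes on it. $\square$

\medskip
\textbf{Proof of Theorem 1.} 1. Let $d_k(t,\cdot)$ correspond to $Z(t)$ and $\K(t)$. The cone $\K(t)$ has a countable pointwise dense family of measurable selections, so $d_k$ is measurable in $t$. We claim that for every $v\in L^2$, every $k$ and all $M,\eta>0$ there is $h\in L^2(G)$ with
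\begin{equation}\label{step}
\int_Gd_k(t,v+h)\,dt+M\|Ah\|^2\le\int_Gd_{k+1}(t,v)\,dt+\eta .
\end{equation}

Choose a selection $K(t)\in\K(t)$ that almost attains the infimum defining $d_{k+1}(t,v(t))$. Replace it by zero where it is very large. Since $d_k(t,v(t))$ is integrable, we obtain a bounded selection with
\[
\int_G\E\,d_k(t,v+K^{1/2}\xi)\,dt<\int_Gd_{k+1}(t,v)\,dt+\eta/2 .
\]
Take $g_i$ from Lemma 2, and put $h=\sum_i\xi_ig_i$ with independent standard Gaussian numbers $\xi_i$. Then $\E\|Ah\|^2=\sum_i\|Ag_i\|^2$. For each $t$, the vector $h(t)$ is Gaussian with covariance $K'(t)=\sum_ig_i(t)g_i(t)^\top$.

By the Powers--St{\o}rmer inequality \cite{PS}, $\E|(K'^{1/2}-K^{1/2})\xi|^2$ is at most the trace norm of $K'-K$. Since $\sqrt{d_k}$ is $1$-Lipschitz, it follows that
\[
\E\int_Gd_k(t,v+h)\,dt\longrightarrow\int_G\E\,d_k(t,v+K^{1/2}\xi)\,dt
\]
as the error in Lemma 2 tends to zero. So \eqref{step} holds in expectation, and therefore for some realization of $h$.

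Now choose $k\ge1$ with $\int_Gd_k(t,z)\,dt<\eta$, using dominated convergence. Apply \eqref{step} $k$ times, lowering the index each time, with $M=k$ and error $\eta/k$. The sum $h=h_1+\dots+h_k$ of the increments satisfies
\[
\int_Gd_0(t,z+h)\,dt+\|Ah\|^2\le\int_Gd_0(t,z+h)\,dt+k\sum_i\|Ah_i\|^2\le2\eta .
\]
Let $z'(t)$ be a measurable nearest point of $Z(t)$ to $z(t)+h(t)$. The left side of \eqref{slide} is then at most $(1+\|A\|)\sqrt{2\eta}$.

2. Identify $([0,T],dt/T)$ with the probability space of a sequence of independent standard Gaussian vectors $\xi_k\in\R^n$. Let the sequence $K_k$ run through a countable dense subset of $\K$, taking each value infinitely often. Let $X$ be the closure of the space of finite sums $\sum_ka_kK_k^{1/2}\xi_k$, where $a_k$ is a square integrable scalar function of $\xi_1,\dots,\xi_{k-1}$. Let $A$ be the orthogonal projection onto $X^\perp$. Successive conditioning and \eqref{sub} give, for $h\in X$,
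\begin{equation}\label{mart}
\int hh^\top dt\in\K,\qquad \int d_\infty(z+h)\,dt\ge T\,d_\infty(z).
\end{equation}

We compute the cone of $A$. Fix $G$ and a value $K$ of the sequence, and put $g_k=\chi_GK^{1/2}\xi_k$ for the indices with $K_k=K$. The conditional expectations of $\chi_G$ given $\xi_1,\dots,\xi_{k-1}$ tend to $\chi_G$ in $L^4$. Hence $Ag_k\to0$ and $\int g_kg_k^\top dt\to|G|K$. This proves $\K\subset\K(t)$ almost everywhere.

If $K_0\succeq0$ is not in $\K$, there are a rational $P$ and $\delta>0$ with $\tr PK_0>0$ and $\tr PK\le-\delta\tr K$ on $\K$. Write $g=h+Ag$ with $h\in X$. By \eqref{mart},
\[
\int g^\top Pg\,dt\le-\delta\|h\|^2+2|P|\,\|h\|\,\|Ag\|+|P|\,\|Ag\|^2\le C\|Ag\|^2 .
\]
So $P$ is dominated on $[0,T]$, and $\K(t)=\K$ almost everywhere.

Finally, let \eqref{slide} hold with $G=[0,T]$, and let $h$ be the projection of $z'-z$ onto $X$. Then \eqref{mart} gives $Td_\infty(z)\le\int d_0(z+h)\,dt\le\eps^2$. $\square$

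\medskip
\textbf{Proof of Theorem 2.} For square integrable functions with values in $\R^n\times H\times\R^{m+1}$ define
\[
B(w,\phi,r)=\Bigl(Aw+\int\phi\,dt,\ \int r\,dt\Bigr).
\]
Then $B\,\Delta F(\cdot,y)=(\Gamma(y),J(y)-J(y^*))$ for processes in a tube. Given a system of instants, write
\[
z_y(t)=\bigl(\Delta F(\theta_i(t),y(\theta_i(t)))\bigr)_{i=1}^k .
\]
Call a bounded function $z$ on $I$, with values in the same space as $z_y$, a \emph{generator} if it has two properties.

(i) Its $\R^n$-components form a vector $w(t)\in\Lambda^\theta(t)$.

(ii) There is $\rho$ such that, for every $D\subset I$, the norm of $B\iota(\chi_D(z_y-z))$ can be made arbitrarily small by a process $y$ in the $\rho$-tube.

\smallskip
\emph{Step 1: one generator.} Let $z$ be a generator, $D\subset I$ and $\eta>0$. We construct a process $y$ in the $\rho$-tube and increasing sets $D(\tau)\subset D$, $0\le\tau\le1$, continuous in measure, such that
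\begin{equation}\label{needle}
|D(\tau)|\le\tau|D|+\eta,\qquad
\|B\iota(\chi_{D(\tau)}z_y)-\tau B\iota(\chi_Dz)\|\le\eta .
\end{equation}
The operator $L\varphi=(B\iota(\varphi z),\int\varphi\,dt)$ has scalar input. It differs from $\varphi\mapsto(A\iota(\varphi w),0,0)$ by a Hilbert--Schmidt operator. By (i) and Lemma 1(b),(c), its switching cone is $\R$. Apply Theorem 1 repeatedly to $L$, with $Z=\{0,1\}$ and the value $\frac12$. For any power of two $q$, this divides $D$ into sets $D_1,\dots,D_q$ with
\[
\|L\chi_{D_\nu}-q^{-1}L\chi_D\|<q^{-2}.
\]
Use (ii) on each $D_\nu$ with error $q^{-2}$, and glue the resulting processes into one process $y$. Let $D(\tau)$ consist of the first $\lfloor\tau q\rfloor$ pieces and an initial part of the next piece, of relative measure $\tau q-\lfloor\tau q\rfloor$.

The complete pieces contribute errors $O(1/q)$ to \eqref{needle}. The incomplete piece has measure $O(1/q)$, and $|z_y|\le\sum_i\kappa_\rho\circ\theta_i\in L^2$, so its contribution also tends to zero. A large $q$ gives \eqref{needle}.

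\smallskip
\emph{Step 2: several generators.} Let $\mathcal C$ be the convex cone of functions
\[
a=F_x(\cdot,y^*)\zeta+\sum_{\nu=1}^Nc_\nu\,\iota_\nu z_\nu,\qquad \zeta\in L^\infty,\quad c_\nu\ge0,
\]
where the $z_\nu$ are generators, possibly for different systems of instants. Fix the generators. Let $\zeta(s)\in L^\infty$ and $c_\nu(s)\in[0,M]$ depend continuously on a parameter $s$ in a compact set. We construct processes $y_\eps(s)$, continuous in $s$ and tending uniformly to $y^*$, such that
\begin{equation}\label{var}
B\,\Delta F(\cdot,y_\eps(s))=\eps Ba(s)+o(\eps)\qquad\text{uniformly in }s.
\end{equation}

Treat $\nu=1,\dots,N$ in turn. Let $D^\nu$ consist of the points of $I_\nu$ none of whose images has yet been reserved. Apply Step 1 to $z_\nu$ and $D^\nu$ with $\eta=\eps^2$. This gives a process $y_\nu$ and sets $D^\nu(\tau)$. Reserve the images of $D^\nu(M\eps)$. By induction, the reserved sets are disjoint and have measure $O(\eps)$, and $|I_\nu\setminus D^\nu|=O(\eps)$.

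Put $y_\eps(s)=y_\nu$ on the images of $D^\nu(\eps c_\nu(s))$, and $y_\eps(s)=y^*$ on the rest of the reserved sets. Outside the reserved sets put $y_\eps(s)=(x^*+\eps\zeta(s),u^*)$. Then \eqref{var} follows from \eqref{needle}, (S) and dominated convergence.

\smallskip
\emph{Step 3: multipliers.} Let $e_0,\dots,e_m$ be the standard basis of $\R^{m+1}$. Let $\mathcal Q$ be the closure of the cone $B\mathcal C-\R_+(0,e_0)$ in $H\times\R^{m+1}$. We claim that its polar cone contains a vector $(\lambda,\lambda_0,\dots,\lambda_m)$ with $(\lambda_0,\dots,\lambda_m)\ne0$.

If not, the bipolar theorem gives $\mathcal Q\supset\{0\}\times\R^{m+1}$. Fix $\eta>0$. For each $v\in\{e_0,\,e_0\pm e_1,\dots,e_0\pm e_m\}$ choose $a_v\in\mathcal C$ and $\beta_v\ge0$ with
\[
\|Ba_v-(0,v+\beta_ve_0)\|<\eta .
\]
For $s\in\R^m$ with $\sum|s_j|\le1$, write $(1,s)$ as the convex combination of these vectors with weights $1-\sum|s_j|$ and $s_j^\pm$. Define $a(s)$ and $\beta(s)$ by the same weights. Step 2 and (R) give
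\[
\Psi(s):=\eps^{-1}\bigl(J(\pi y_\eps(s))-J(y^*)\bigr)=(1+\beta(s),s)+e(s),
\]
where $e$ is continuous and $|e(s)|\le(C+1)\eta+o(1)$.

Choose $\eta$, and then $\eps$, so that the $\ell^1$-norm of $e(s)$ is less than $\frac12$. By Brouwer's theorem the map $s\mapsto s-(\Psi_1(s),\dots,\Psi_m(s))$ has a fixed point. At this point $\pi y_\eps(s)$ satisfies all the constraints and $\Psi_0(s)>0$. This contradicts optimality and proves the claim.

\smallskip
\emph{Step 4: pointwise conditions.} The polar vector has $\lambda_0\ge0$, and
\begin{equation}\label{int}
\int_0^T\Bigl[(A^*\lambda)\cdot w+\langle\lambda,\phi\rangle+\sum_j\lambda_jr_j\Bigr]dt\le0
\qquad\text{for all }(w,\phi,r)\in\mathcal C .
\end{equation}
Taking $\pm F_x\zeta$ gives statement 1.

Suppose that statement 3 fails on a set of positive measure. Select violating values measurably on a subset of positive measure, within one tube and with $\kappa_\rho\circ\theta_i$ bounded there. Use $y^*$ elsewhere. For the resulting process, $z_y$ is a generator, and it contradicts \eqref{int}. Statement 2 is the case $k=1$, $\theta_1(t)=t$.

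In statement 4 we have $\Delta\Phi=0$, and the operator $(w,r)\mapsto(Aw,\int r\,dt)$ has the cone $\widetilde\K(t)$. Every selection of $Z_\rho(t)$ comes from a process in the $\rho$-tube, by Filippov's lemma. So Theorem 1 shows that every bounded selection $(w,r)$ of the hull with $w\in\Lambda$ is a generator. Zero is such a selection, and the preceding argument applies for each integer $\rho$. This suffices because the hulls increase with $\rho$. $\square$

\medskip
\textbf{Proof of Theorem 3.} Condition (a) implies (b) by Lemma 3 and Theorem 1 with $Z(t)=\{0,b(t)\}$. It implies (c) by Theorem 2.

Suppose that (a) fails, so that \eqref{test} holds on some $G$. For $E\subset G$,
\[
\|A(\chi_Eb)-\tfrac12A(\chi_Gb)\|\ge\tfrac c2|G|^{1/2},
\]
and (b) fails. Next take a scalar $x$, no control, $m=0$, $\Phi=0$, $f=\chi_Gbx$ and $f_0=\chi_Gx^2$. By \eqref{test}, $x^*=0$ is optimal and (R) holds with $\pi y=0$. Stationarity gives $(A^*\lambda)\cdot b=0$ on $G$. There the value $x=1$ has $\Delta f=b$ and $\Delta R=\lambda_0>0$, so (c) fails. The form \eqref{W} shows that (d) fails.

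It remains to derive (d) from (a) when the range is closed. Write $g=h+e$ with $h\in\ker A$ and $e\perp\ker A$. Then $\|e\|\le C\|Ag\|$. If $\int h^\top Wh\,dt\le0$ on $\ker A$, it follows that $W-\delta\,\Id$ is dominated on $[0,T]$ for every $\delta>0$. Apply Lemma 1(a) and let $\delta\to0$. $\square$

\medskip
\textbf{Proof of Theorem 4.} Let $A_0$ be locally small, and suppose that the pair satisfies \eqref{test} for a constant $b$. Pass to a subset on which $\|A_0(\varphi b)\|\le\frac c2\|\varphi\|$. There $A_1$ satisfies \eqref{test} with $c/2$, so $A_1$ is not averaging.

Now let $A_0$ not be locally small. Then its restriction $S$ to one of the input coordinates is not locally small, since otherwise we could shrink a set successively for all coordinates. So there are $c>0$ and a set $G$ of positive measure such that the squared norm of $S$ on $L^2(G')$ exceeds $c$ for every $G'\subset G$ of positive measure. Fix $M$ with
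\[
\|S\|^2\,\E(|\xi|-M)_+^2<c/16,
\]
where $\xi$ is a standard Gaussian number.

We claim that for every $Q\subset G$ of positive measure there are functions $h$ with
\begin{equation}\label{h}
|h|\le M\chi_Q,\qquad\|Sh\|^2\ge c|Q|/4,
\end{equation}
whose scalar products with finitely many given $\phi_l\in L^2$ are arbitrarily small.

Divide $[0,T]$ into cells of length at most $\delta$. Consider the functions $g$ that are supported in the intersection of $Q$ with one cell and satisfy $\|Sg\|^2\ge c\|g\|^2$. Every subset of $Q$ of positive measure supports such a $g\ne0$. So a bounded $W$ with $\int Wg^2dt\le0$ for all these $g$ is nonpositive almost everywhere on $Q$. By separation, $\chi_Q$ is a limit in $L^1$ of finite sums $\sum g_i^2$ of such functions.

Let $h$ be the Gaussian sum $\sum\xi_ig_i$ truncated at $\pm M$. Before truncation, the mean square of its image is at least $c\sum\|g_i\|^2$. The mean square of the truncation error tends to $|Q|\,\E(|\xi|-M)_+^2$. By the choice of $M$, we have $\E\|Sh\|^2>c|Q|/2$ for a sufficiently good approximation. The restrictions of $h$ to different cells are independent and symmetric, so $\E\langle h,\phi_l\rangle^2\le M^2\delta\|\phi_l\|^2$. For any $N$ and small $\delta$, some realization therefore satisfies
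\[
\|Sh\|^2-N\sum_l\langle h,\phi_l\rangle^2\ge c|Q|/4 .
\]
Since $\|Sh\|^2\le\|S\|^2M^2|Q|$ and $N$ is arbitrary, the claim follows.

Enumerate as $Q_1,Q_2,\dots$ the intersections of $G$ with dyadic intervals that have positive measure. Choose successively $h_j$ as in \eqref{h} for $Q_j$, so that $e_j=h_j/|Q_j|^{1/2}$ satisfy
\[
|\langle e_i,e_j\rangle|+|\langle Se_i,Se_j\rangle|\le2^{-i-j}\min(1,c/8),\qquad i<j.
\]
For a finite sum $v=\sum\alpha_je_j$ this gives
\[
\|v\|^2\le(M^2+1)\sum\alpha_j^2,\qquad\|Sv\|^2\ge\frac c8\sum\alpha_j^2 .
\]
So $S$ is bounded below on the closed span $X$ of the $e_j$. Let $S_1\varphi$ be the projection of $\chi_G\varphi$ onto $X^\perp$. Then the pair $(S,S_1)$ is bounded below on $L^2(G)$.

The operator $S_1$ itself is bounded below on no set of positive measure. Indeed, it vanishes on functions supported outside $G$. If $G'\subset G$ has positive measure, let the $Q_j$ shrink to a density point of $G'$. Then
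\[
\|S_1(\chi_{G'}e_j)\|^2\le\|e_j-\chi_{G'}e_j\|^2\le M^2|Q_j\setminus G'|/|Q_j|\to0,
\]
whereas $\|e_j\|\ge\sqrt c/(2\|S\|)$. Let $A_1$ apply $S_1$ to the chosen input coordinate. By Lemma 1(b), $A_1$ is averaging and $(A_0,A_1)$ is not. $\square$

\end{document}
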